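# The Price of Independent Samples in Minimax Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic minimax optimizer can learn about curvature from gradients on independent mini-batches, from two gradients on the same mini-batch, or from Hessian-vector products. On convex-concave games, the first option already gives the optimal noise term $\sigma^2/T$ for the squared gradient norm after $T$ samples, up to logarithms. We show that this fails on games whose Hessian is uniformly nonsingular with condition number $\kappa$, the class on which Stochastic Hamiltonian Gradient Descent (SHGD) is analyzed. Every algorithm that takes one gradient per sample has worst-case error $\Omega(\kappa\sigma^2/T)$. This holds even if the noise is additive and Gaussian and the only stationary point is a strict local Nash equilibrium. With the same games and the same noise, either of the other two options attains $(1+o(1))\sigma^2/T$.

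## 1 INTRODUCTION

We study the problem
$$\min_x\max_y\ f(x,y):=\mathbb E_\gamma[f_\gamma(x,y)],$$
where $\gamma$ is a mini-batch. Write $z=(x,y)$ and $F_\gamma=(\nabla_xf_\gamma,-\nabla_yf_\gamma)$. Progress is measured by the Hamiltonian $\mathcal H=\frac12|\nabla f|^2$. Two standard optimizers are Stochastic Extragradient (SEG),
$$z_{k+1}=z_k-\eta F_{\gamma_k^1}\big(z_k-\rho F_{\gamma_k^2}(z_k)\big),$$
and SHGD, which descends $\mathcal H$ using Hessian-vector products.

Compagnoni et al. (2024) compared them through stochastic differential equations (SDEs). Two distinctions run through that work. SEG uses curvature implicitly while SHGD uses it explicitly, and the SDEs change according to whether $\gamma^1=\gamma^2$. On Quadratic Games, they found a trade-off between speed and asymptotic variance in which neither method dominates. Their general convergence theorem for SHGD covers nonconvex-nonconcave games with uniformly nonsingular Hessian, and its noise floor deteriorates with the condition number.

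Are these differences features of particular update rules, or limits on what can be learned from each kind of query? We prove a separation that holds for all algorithms.

**Contributions.**

- **Independent samples.** Any method that takes one gradient per sample needs $\Omega(\kappa\sigma^2/\varepsilon^2)$ samples to reach $|\nabla f|\le\varepsilon$ (Theorem 3.3). This covers all schedulers, negative extra steps, momentum, averaging, anchoring and preconditioning.
- **Speed and variance.** For such methods, the product of relaxation time and noise floor is $\Omega(\kappa\sigma^2)$ (Corollary 3.4).
- **Same sample or explicit curvature.** With either resource, $(1+o(1))\sigma^2/\varepsilon^2$ samples suffice (Theorem 3.5).

The lower bound is the main result. The upper bounds show that the sampling scheme is what causes it.

## 2 RELATED WORKS

**Hamiltonian methods and SEG.** Abernethy et al. (2021) and Loizou et al. (2020) analyzed Hamiltonian descent under nonsingularity and higher-order smoothness. Same-sample and independent-sample SEG are studied by Mishchenko et al. (2020), Hsieh et al. (2020) and Yoon and Loizou (2026). These results concern specific iterations.

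**Making the gradient small.** Chen and Luo (2024) obtain the noise term $\tilde O(\sigma^2/\varepsilon^2)$ with independent samples on convex-concave games. They extend it to interaction-dominant and mildly negatively comonotone games. Our lower bound rules out an extension to nonsingular games. For convex minimization, Foster et al. (2019) show that a logarithmic overhead is necessary. For general nonconvex minimization, Arjevani et al. (2023) separate bounded-variance oracles from smooth ones, using state-dependent noise that conceals coordinates. Our separation uses a single, state-independent noise law.

**Techniques.** Appendix A adapts the hidden path of Hirsch et al. (1989). It also borrows an idea from the min-max hardness proofs of Bernasconi and Castiglioni (2026) and Bernasconi et al. (2026): copies of a hard fixed-point problem, with different quadratic penalties, can exert non-gradient forces. Such instances have singular Hessians. Our new step, in Appendix B, removes every singularity through a coupling that noisy gradients can barely detect. Information bounds for stochastic oracles go back to Nemirovski and Yudin (1983). The upper bounds use a regularized gap function, in the spirit of Fukushima (1992) and Tsaknakis and Hong (2021), with the variance reduction of Johnson and Zhang (2013).

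## 3 RESULTS & INSIGHTS: THE SEPARATION

Norms are Euclidean or operator norms. The letters $c,C$ denote positive absolute constants that may change between occurrences. Complete proofs are in the appendix.

**Assumption 3.1.** The game $f:\mathbb R^{D/2}\times\mathbb R^{D/2}\to\mathbb R$ is $C^2$, and at every point all eigenvalues of $\nabla^2f$ have absolute value in $[\mu,L]$, with $\mu>0$. Also $|\nabla f(0)|\le G$. We set $\kappa=L/\mu$.

Hadamard's global inverse theorem says that a $C^1$ map of $\mathbb R^D$ with uniformly bounded inverse Jacobian is a diffeomorphism. Hence $f$ has exactly one stationary point, and
$$\mu|z-z'|\le|\nabla f(z)-\nabla f(z')|\le L|z-z'|.\tag{1}$$

**Definition 3.2 (Oracles).** Each call draws a fresh $\gamma$, with $\mathbb E\nabla f_\gamma=\nabla f$ and $\mathbb E|\nabla f_\gamma-\nabla f|^2\le\sigma^2$.

1. The *independent-sample* oracle returns $\nabla f_\gamma(z)$.
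2. The *same-sample* oracle returns $\nabla f_\gamma(z)$ and $\nabla f_\gamma(z')$. We require $\mathbb E|\nabla f_\gamma(z)-\nabla f_\gamma(z')|^2\le L^2|z-z'|^2$.
3. The *curvature* oracle returns $\nabla f_\gamma(z)$ and $\nabla^2f_\gamma(z)v$. We require the latter to be unbiased, with second moment at most $L^2|v|^2$.

In the *Gaussian model*, $f_\gamma(z)=f(z)+\langle\xi_\gamma,z\rangle$ with $\xi_\gamma\sim\mathcal N(0,\sigma^2I/D)$. This model meets all the requirements above. Algorithms may be randomized, may query anywhere, and know $L,\mu,G,\sigma$ and their budget.

### 3.1 Independent Samples

**Theorem 3.3 (Lower Bound).** There are absolute constants $c,C,\kappa_0>0$ with the following property. Let $L/\mu=\kappa\ge\kappa_0$, let $G,\sigma>0$, and let $T\ge1$ be an integer. There is a dimension $D$, polynomial in $T$ and $\kappa$, such that every algorithm making $T$ independent-sample calls in the Gaussian model has output $\hat z$ satisfying
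$$\mathbb P\left(|\nabla f(\hat z)|^2\ge c\min\Big\{G^2,\frac{\kappa\sigma^2}{T}\Big\}\right)\ge\frac12$$
on some $C^\infty$ game obeying Assumption 3.1. Moreover, for this game:

1. at the stationary point, $\nabla^2_{xx}f\succ0$ and $\nabla^2_{yy}f\prec0$;
2. everywhere, $\|\nabla^2\mathcal H\|\le CL^2\big(1+\sqrt{\log(T+1)}/\kappa\big)$.

*Idea of the proof (Appendices A and B).* We start from a function of $u$ whose stationary points cannot be found even with exact gradients. We couple $u$ to a much larger vector of $d$ variables, with strength $s\asymp\kappa^{-1/2}$. The coupling makes the whole Hessian nonsingular. However, it can only cancel the gradient in $u$ if the new variables align with $d$ hidden phases, and this takes $\Omega(d)$ bits of information. One noisy gradient carries $O(ds^2/\sigma^2)$ bits about the phases.

**Corollary 3.4 (Speed and Variance).** Let $\kappa\ge\kappa_0$ and $A,\tau\ge1$. Suppose that, in the Gaussian model, an independent-sample method guarantees
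$$\mathbb E\mathcal H(z_T)\le Ae^{-T/\tau}\mathcal H(0)+V$$
after $T$ calls, for all $T$ and all games with parameters $L,\mu$. Then $\tau V\ge c\kappa\sigma^2/\log(2A)$.

*Proof.* Apply Theorem 3.3 with $G^2=\kappa\sigma^2/T$. This gives $cG^2/4\le Ae^{-T/\tau}G^2/2+V$. Take $T=\lceil\tau\log(4A/c)\rceil$. ∎

### 3.2 Same Sample and Explicit Curvature

**Theorem 3.5 (Upper Bounds).** Let Assumption 3.1 hold, let $0<\varepsilon\le G$, and put $\mathcal L=\log^2(2\kappa)\log(2G/\varepsilon)$. One can achieve $\mathbb E|\nabla f(\hat z)|^2\le\varepsilon^2$ with:

1. $(1+\delta)\sigma^2/\varepsilon^2+C_\delta\kappa^6\mathcal L$ same-sample calls, or as many curvature calls, for any $\delta>0$;
2. $C(\kappa^4\sigma^2/\varepsilon^2+\kappa^2)\mathcal L$ independent-sample calls.

The proof is in Appendix C. The leading constant $1$ is optimal: for a known quadratic plus an unknown linear term, the task is to estimate a Gaussian mean.

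### 3.3 Comparisons

The table lists the noise term of the sample complexity.

| Games | Independent samples | Same sample or curvature |
|---|---|---|
| Convex-concave | $\tilde\Theta(\sigma^2/\varepsilon^2)$ (Chen and Luo, 2024) | $\tilde\Theta(\sigma^2/\varepsilon^2)$ |
| Assumption 3.1 | $\Omega(\kappa\sigma^2/\varepsilon^2)$ and $\tilde O(\kappa^4\sigma^2/\varepsilon^2)$ | $(1+o(1))\sigma^2/\varepsilon^2$ |

1. **Implicit and explicit curvature.** Extra gradient evaluations match Hessian-vector products statistically if they reuse the mini-batch. Otherwise they lose at least a factor of order $\kappa$.
2. **Quadratic Games hide the gap.** On a quadratic with additive noise, distant queries reveal Hessian-vector products to any accuracy. The separation requires a nonlinear gradient.
3. **Comonotonicity.** By (1), $\langle F(z)-F(z'),z-z'\rangle\ge-\beta|F(z)-F(z')|^2$ with $\beta=1/\mu$. Chen and Luo treat $\beta L\le1/2$. For large $\beta L$, Theorem 3.3 shows that the noise term must grow at least linearly in $\beta L$.

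**Discussion about Assumptions.** Theorem 4.1 of Compagnoni et al. (2024) assumes a nonsingular Hessian and a bound on $\nabla^2\mathcal H$. The hard games satisfy both, with $\|\nabla^2\mathcal H\|=O(L^2)$ whenever $T\le e^{\kappa^2}$. The Gaussian model is a case of the additive noise used in that paper.

## 4 CONCLUSIONS

On nonsingular games, the choice of oracle changes the optimal noise term by a polynomial factor in the condition number. No update rule based on independent gradient samples avoids this factor. Reusing the mini-batch or querying curvature removes it.

**Outlook.** It would be useful to know which intermediate classes of nonconvex-nonconcave games share the merely logarithmic overhead of convex-concave ones.

**Limitations.** We do not determine the exact power of $\kappa$ for independent samples: it lies between $1$ and $4$. The lower bound is a worst-case statement in which the game and its dimension depend on $T$. It does not describe the limit $T\to\infty$ on one fixed smooth game. We have not optimized the $\kappa^6$ term.

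# APPENDIX

## A HIDING A STATIONARY POINT

This appendix proves the following proposition. The remaining notation is local to it.

**Proposition A.1.** There are absolute constants $0<c_0\le1\le C_0$ such that, for every $T$, there are an even integer $K=O(\log(T+1))$ and a random smooth function $\varphi:\mathbb R^K\to\mathbb R$ with these properties. Let $J=\operatorname{diag}(I_{K/2},-I_{K/2})$.

1. The function $\varphi$ is linear on $\{|u|\le c_0\}$, with $\varphi(0)=0$. Its derivatives of orders $1,2,3$ are bounded by $C_0$.
2. Any algorithm making $T$ exact queries to $(\varphi,\nabla\varphi)$ outputs, with probability at least $9/10$, a point $u$ with $|Ju+\nabla\varphi(u)|\ge c_0$.

### A.1 A Field along a Hidden Path

Let $N=5T+20$. Call unit vectors $e_1,\dots,e_N\in\mathbb R^k$ a *chain* if $\langle e_i,e_j\rangle=0$ for $0<|i-j|\le12$, and $|\langle e_i,e_j\rangle|\le1/100$ for all $i\ne j$.

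Take the polygonal curve that equals $te_1$ for $t\le1$ and passes through $e_j$ at time $j$. Convolve it with a fixed smooth even probability density supported in $[-0.1,0.1]$. Denote the result by $\pi(t)=\sum_j\pi_j(t)e_j$, for $-4<t<N-1$. Then:

- $\pi(t)=te_1$ for $t\le0.9$;
- at most three consecutive coefficients of $\pi$ and $\pi'$ are nonzero;
- $\sum_jj\pi_j(t)=t$;
- $\sum_j\pi_j(t)$ is nondecreasing, is at least $1/2$ for $t\ge1/2$, and equals $1$ for $t\ge2$.

In particular,
$$|\pi(t)+\lambda\pi'(t)|\ge\frac1{2\sqrt3}\qquad(t\ge1/2,\ \lambda\ge0).\tag{2}$$

We also have $|\pi(t)-\pi(t')|\ge c\min\{1,|t-t'|\}$. If $|t-t'|\le8$, the vectors involved are orthonormal, and the bound follows from $\sum_jj\pi_j=t$ and Cauchy–Schwarz. Here, when $t,t'\ge2$, we first replace the weights $j$ by $j-t$. If $t'>t+8$, the bound follows from $|\pi(t')|\le1$ and $\langle\pi(t')-\pi(t),\pi(t')\rangle\ge\frac13-\frac4{100}$.

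For a small absolute $\delta\le1/8$, consider the tube
$$\mathcal T=\{\pi(t)+n:\ -4<t<N-1,\ n\perp\pi'(t),\ |n|<\delta\}.$$
Each $x\in\mathcal T$ has a unique representation of this form. Indeed, two possible values of $t$ differ by $O(\delta)$, and $\langle x-\pi(t),\pi'(t)\rangle$ is strictly decreasing between them. The implicit function theorem gives
$$\nabla t=\frac{\pi'}{|\pi'|^2-\langle n,\pi''\rangle},\qquad\nabla\tfrac12|n|^2=n.$$
Thus $|\nabla t|\ge c$, and the derivatives of $t$ and $n$ of each fixed positive order have absolute bounds. The tube contains the open ball of radius $\delta$ about $0$ and lies in the ball of radius $5$.

Put $\nu=|n|/\delta$. Fix smooth functions with values in $[0,1]$ as follows.

- $\chi_0(t)$ increases from $0$ to $1$ on $[-3,-2]$, decreases to $0$ on $[N-3,N-2]$, and is constant on the remaining intervals.
- $b(\nu)$ is nonincreasing, equals $1$ for $\nu\le0.1$, has $b'\le-1$ on $[0.2,0.5]$, and vanishes for $\nu\ge0.6$.
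- $b_-(\nu)$ equals $1$ for $\nu\le0.2$ and vanishes for $\nu\ge0.3$.
- $b_+(\nu)$ equals $1$ on $[0.5,0.6]$ and vanishes outside $[0.4,0.7]$.

For a large absolute $\Lambda$, define
$$U(x)=\tfrac12|x|^2-\Lambda\chi_0(t)b(\nu),\qquad S_\pm(x)=\chi_0(t)b_\pm(\nu).$$
Terms involving $t$ or $\nu$ are extended by zero outside $\mathcal T$. Let $S_0$ be a similar cutoff, compactly supported in $\mathcal T$ and equal to $1$ near the supports of $S_\pm$.

Call $x$ *terminal* if $x\in\mathcal T$ and $t\ge N-3$. Call numbers $A_\pm\ge0$ *admissible at $x$* if, for each sign, $A_\pm=0$ when $S_\pm(x)=0$ and $A_\pm\ge\Lambda$ when $S_\pm(x)=1$.

**Lemma A.2.** There is an absolute $c_1\in(0,1]$ such that
$$|\nabla U(x)+(A_+-A_-)\nabla t|\ge c_1$$
for every nonterminal $x$ and all admissible $A_\pm$.

*Proof.* Outside $\mathcal T$ the vector is $x$, whose norm is at least $\delta$.

Suppose $t\le1/2$, so that $x=te_1+n$. The component orthogonal to $e_1$ is $n$ times a scalar that is at least $1$. This settles the case $\nu\ge0.1$. If $\nu<0.1$, the $e_1$ component is $t-\Lambda\chi_0'-A_-$. This is at most $-1$, because either $t\le-2$ or $A_-\ge\Lambda$.

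Suppose $1/2<t<N-3$, so that $\chi_0=1$ and $|x|\le2$.

- If $\nu\in[0.2,0.5]$, the component orthogonal to $\pi'$ has norm at least $\Lambda/\delta-2$.
- If $\nu\le0.2$ or $\nu\in[0.5,0.6]$, the component along $\pi'$ has norm at least $c\Lambda-2$.
- If $\nu\ge0.6$, the vector is $\pi+n+\lambda\pi'$ with $\lambda\ge0$. By (2), its norm is at least $1/8$. ∎

### A.2 From the Field to a Gradient

Let $W=\nabla U+\Lambda(S_+-S_-)\nabla t$ and $Z(x)=x-W(x)$. The map $Z$ is supported in $\mathcal T$, and it and its derivatives have absolute bounds.

Fix a smooth radial cutoff $\zeta(y)$ that equals $1$ for $|y|\le1$ and $0$ for $|y|\ge2$. Fix a compactly supported smooth radial function $\omega$ with $\omega(y)=|y|^2$ for $|y|\le2$. For $x,y\in\mathbb R^k$, $\alpha\in[0,1]$ and $M\in\mathbb R$, set
$$h(x,y)=\zeta(y)\langle Z(x),y\rangle,\qquad Q(x,y;\alpha,M)=\langle x,y\rangle-\alpha h(x,y)+M\omega(y).$$

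Suppose $|\nabla_{x,y}Q|\le\tau\le c_1/2$. Then the following hold.

- **(a)** $|y|<2$, and $|y|\le\tau$ if $\alpha=0$. Indeed, $\nabla_xQ=y$ whenever $|y|\ge2$ or $\alpha=0$.
- **(b)** $|Mh|\le C$. If $h\ne0$, then $|x|\le5$, so the bound on $\nabla_yQ$ gives $|My|\le C$.
- **(c)** If $\alpha=1$, $|M|\le1/2$ and $x$ is nonterminal, then $|y|\ge c_1/2$. For $|y|<1$ we have $\nabla_yQ=W(x)+2My$, and Lemma A.2 applies.

We now move $(\alpha,M)$ around a loop. Given $M_0\ge1$, choose smooth $1$-periodic functions $\alpha(\theta)$ and $M(\theta)$ with this schedule:

| Interval | $\alpha$ | $M$ |
|---|---|---|
| $[0,0.5]$ | $1$ | $\theta$ |
| $[0.5,0.6]$ | $1$ | increases to $M_0$ |
| $[0.6,0.7]$ | decreases to $0$ | $M_0$ |
| $[0.7,0.8]$ | $0$ | decreases to $-M_0$ |
| $[0.8,0.9]$ | increases to $1$ | $-M_0$ |
| $[0.9,1]$ | $1$ | increases to $0$ |

The function $\alpha$ does not depend on $M_0$. Note that $M'\ge0$ wherever $\alpha>0$, and $|M|=M_0$ wherever $\alpha'\ne0$.

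Take four copies of $Q$, indexed by $i=(\epsilon_i,j_i)\in\{+,-\}\times\{0,1\}$. Write $S_i=S_{\epsilon_i}(x)$ and $\theta_i=\Omega t(x)+j_i/2$. Define
$$V\big(x,(x_i,y_i)_i\big)=U(x)+\eta_0\sum_i\epsilon_i\,Q\big(x_i,y_i;\ S_i\alpha(\theta_i),\ S_0(x)M(\theta_i)\big).$$
We call $x$ and the four $x_i$ the *five positions* of a point.

**Lemma A.3.** There are absolute choices of $\eta_0,\Omega,M_0$ for which $|\nabla V|\ge c$ whenever all five positions are nonterminal.

*Proof.* Suppose $|\nabla V|\le\eta_0\tau$, where $\eta_0<1$ and $\tau\le c_1/2$. Then (a)–(c) hold for every copy. With $h_i=h(x_i,y_i)$,
$$\nabla_xV=\nabla U+\eta_0\sum_i\epsilon_i\Big[-h_i\alpha(\theta_i)\nabla S_i-\Omega h_iS_i\alpha'(\theta_i)\nabla t+|y_i|^2\nabla\big(S_0M(\theta_i)\big)\Big].$$

The first terms in the brackets contribute at most $C\eta_0$. A second term is nonzero only if $|S_0M(\theta_i)|=M_0$, so by (b) these contribute at most $C\eta_0\Omega/M_0$. By (a), the third terms with $S_i\alpha(\theta_i)=0$ contribute at most $C(\Omega,M_0)\tau^2$.

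In the other third terms, $S_0=1$ near $x$. They sum to $(A_+-A_-)\nabla t$, where
$$A_\pm=\eta_0\Omega\sum_{\epsilon_i=\pm,\ S_i\alpha(\theta_i)>0}|y_i|^2M'(\theta_i)\ \ge0.$$
If $S_\pm=0$, then $A_\pm=0$. If $S_\pm=1$, one of the two phases lies in $[0,1/2]$ modulo $1$, and (c) gives $A_\pm\ge\eta_0\Omega c_1^2/4$.

Choose $\eta_0$ small, then $\Omega=4\Lambda/(\eta_0c_1^2)$, then $M_0$ large, then $\tau$ small. The numbers $A_\pm$ are admissible and the three errors total at most $c_1/2$. Lemma A.2 gives $|\nabla_xV|\ge c_1/2>\eta_0\tau$, a contradiction. ∎

### A.3 Proof of Proposition A.1

Add a variable $x'\in\mathbb R^k$ and the term $-|x'|^2/2$ to $V$. Rescale each pair $(x_i,y_i)$ by $\sqrt{\eta_0}$ and rotate it by $45^\circ$. The quadratic part of $V$ becomes $\frac12\langle u,Ju\rangle$, with $K=10k$. The remainder has absolutely bounded derivatives of orders $1,2,3$, and it vanishes for $|x|>5$.

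Fix a point $u_0$ with $|x|=7$ and all other variables zero, and set
$$\varphi(u)=V(u_0+u)-V(u_0)-\tfrac12\langle u,Ju\rangle.$$
Property 1 follows. By Lemma A.3, it remains to show that the output is unlikely to have a terminal position.

Draw each $e_j$ uniformly from the unit sphere orthogonal to its at most $12$ immediate predecessors. By concentration on the sphere, any $x$ of norm at most $5$ that is determined by $e_1,\dots,e_{j-1}$ satisfies
$$\mathbb P\big(|\langle x,e_j\rangle|\ge1/100\big)\le2e^{-ck}.\tag{3}$$

Call a query *$m$-early* if each of its positions $x$ with $|x|\le5$ satisfies $|\langle x,e_j\rangle|<1/100$ for all $j>m$. A point of $\mathcal T$ with $t\ge2$ has inner product at least $1/3-\delta$ with some $e_j$ for which $|j-t|<2$. Hence every position of an $m$-early query lies outside $\mathcal T$ or has $t<m+2$. The answer can therefore be computed from $e_1,\dots,e_{m+5}$, by ignoring the rest of the tube.

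Fix the algorithm's internal randomness. Consider the run in which query $i$ is answered by this truncated rule with $m=5i$. Answer zero if the vectors used violate the chain conditions. Query $i$ then depends only on $e_1,\dots,e_{5i}$. Treat the output as query $T+1$.

Take $k=\lceil C\log(T+1)\rceil$. By (3) and a union bound, with probability at least $9/10$ the vectors form a chain and each query $i$ is $5i$-early. On this event, the run agrees with the true one and the output has no terminal position. Conditioning on the vectors forming a chain can only increase this probability. ∎

## B FORMAL DERIVATION - LOWER BOUND

### B.1 The Game

Let $\varphi,J,K$ be as in Proposition A.1. Let $\mathcal V\subset\mathbb R^K$ consist of the vectors $\sqrt2(v',0)$ and $\sqrt2(0,v')$, with $v'\in\{\pm1\}^{K/2}$. Write $\operatorname{av}$ for the average over $v\in\mathcal V$. Then $Jv=\epsilon_vv$ with $\epsilon_v=\pm1$, and
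$$|v|^2=K,\qquad\operatorname{av}\langle v,p\rangle^2=|p|^2,\qquad\operatorname{av}\langle v,p\rangle^4\le6|p|^4.\tag{4}$$

Introduce variables $w=(w_{v,i})\in\mathbb R^d$, with $1\le i\le n$ and $d=n|\mathcal V|$. Let $J'$ be diagonal with entry $\epsilon_v$ at $(v,i)$.

Fix $s\in(0,1]$, phases $\vartheta_{v,i}$, and a smooth cutoff $\zeta$ that equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. For parameters $a,R\ge1$, define
$$\theta_{v,i}=\frac{\sqrt d\,w_{v,i}}a,\qquad\psi_{v,i}(\theta)=\zeta(s^2\theta)\sin(\theta+\vartheta_{v,i}),$$
$$m_v=\frac1n\sum_i\psi_{v,i}(\theta_{v,i}),\qquad\tilde m_v=\frac1n\sum_i\psi'_{v,i}(\theta_{v,i})^2-\frac12,$$
$$g_v(u)=R\sin\frac{\langle v,u\rangle}R,\qquad\Gamma(u,w)=a\operatorname{av}(g_vm_v),\qquad q(w)=a^2\operatorname{av}(m_v^2+\tilde m_v^2).$$
Here $\Gamma$ is the coupling, and $q$ measures how strongly $w$ is aligned with the phases.

Put $r=|u|^2+q(w)$. Let $\chi$ be a smooth cutoff with values in $[0,1]$ that equals $1$ on $[0,r_0]$ and $0$ on $[r_1,\infty)$, and satisfies
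$$r|\chi'(r)|+r^2|\chi''(r)|\le\beta.$$
Given $r_0\ge1$ and $\beta\in(0,1]$, such a cutoff exists for large $r_1$: take a fixed smooth step in the variable $\log(r/r_0)/\log(r_1/r_0)$. For a parameter $B\ge1$, define
$$\Theta=\chi(r)\big(\varphi(u)+B\Gamma(u,w)\big),\qquad\Phi(u,w)=\tfrac12\langle u,Ju\rangle-\tfrac12\langle w,J'w\rangle+\Theta.$$

The normalized hard game is
$$f_0(u,h)=\Phi(u,sh).$$
The minimizing player owns the coordinates on which $\operatorname{diag}(J,-J')$ is positive, and the maximizing player owns the others. Each has dimension $(K+d)/2$.

**Lemma B.1 (Geometry).** The parameters $B,r_0,\beta,r_1,R,a$ can be fixed as absolute constants so that the following hold, with absolute $C_1\ge1$ and $q_0>0$, for all $\varphi$, phases, $s$ and $n$.

1. $\|\nabla^2\Phi\|$, $\|(\nabla^2\Phi)^{-1}\|$ and $|\nabla\Theta|$ are at most $C_1$ everywhere.
2. If $q(w)\le q_0$ and $|Ju+\nabla\varphi(u)|\ge c_0$, then $|\nabla_u\Phi|\ge c_0/2$.
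3. If $q(0)\le q_0$, then at the stationary point of $\Phi$ the minimizing player's Hessian block is positive definite and the maximizing player's block is negative definite.

*Proof.* In this proof, $C$ is independent of the parameters being chosen.

*Derivative bounds.* For a direction $\dot w$, put $\delta_v^2=\frac d{na^2}\sum_i\dot w_{v,i}^2$, so that $\operatorname{av}\delta_v^2=|\dot w|^2/a^2$. The functions $m_v,\tilde m_v$ are $O(1)$. Their first and second derivatives along $\dot w$ are $O(\delta_v)$ and $O(\delta_v^2)$. Using $|g_v|\le\min\{R,|\langle v,u\rangle|\}$, Cauchy–Schwarz and (4), we get
$$|\Gamma|\le|u|\sqrt q,\qquad|\nabla_u\Gamma|\le\sqrt q,\qquad|\nabla_w\Gamma|\le C|u|,\tag{5}$$
$$\|\nabla_u^2\Gamma\|\le\frac{C\sqrt q}R,\qquad\|\nabla_w^2\Gamma\|\le\frac{CR}a,\qquad|\nabla r|\le C\sqrt r,\qquad\|\nabla^2r\|\le C.\tag{6}$$

The mixed derivative $\Xi=\nabla^2_{uw}\Gamma$ has columns $d^{-1/2}\cos(\langle v,u\rangle/R)\,\psi'_{v,i}(\theta_{v,i})\,v$. Hence $\|\Xi\|\le C$ and $\Xi J'=J\Xi$. For a unit vector $p$,
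$$|\Xi^\top p|^2=\operatorname{av}\Big[\cos^2\!\Big(\frac{\langle v,u\rangle}R\Big)\langle v,p\rangle^2\Big(\frac12+\tilde m_v\Big)\Big]\ge\frac12-\frac{3|u|^2}{R^2}-\frac{\sqrt{6q}}a.$$
On $\{r\le r_1\}$ this is at least $1/4$, once $R$ and $a$ are large in terms of $r_1$.

*Part 1.* Write $\nabla^2\Phi=S+E$, where
$$S=\begin{pmatrix}J+\chi\nabla^2\varphi&\chi B\,\Xi\\ \chi B\,\Xi^\top&-J'\end{pmatrix}.$$
The Schur complement of $-J'$ is
$$\Sigma=J(I+\chi^2B^2\,\Xi\Xi^\top)+\chi\nabla^2\varphi.$$
Take $B\ge4C_0$. For a unit vector $p$,
$$\langle Jp,\Sigma p\rangle\ge1+\frac{\chi^2B^2}4-\chi C_0\ge\frac34.\tag{7}$$
Thus $\|S\|$ and $\|S^{-1}\|$ are bounded in terms of $B$ alone.

With $\Psi=\varphi+B\Gamma$, the remainder is
$$E=\chi B\operatorname{diag}(\nabla_u^2\Gamma,\nabla_w^2\Gamma)+\chi'\big(\nabla r\nabla\Psi^\top+\nabla\Psi\nabla r^\top+\Psi\nabla^2r\big)+\chi''\Psi\,\nabla r\nabla r^\top.$$
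For $r\ge1$, (5) gives $|\Psi|\le CBr$ and $|\nabla\Psi|\le CB\sqrt r$. By (6),
$$\|E\|\le CB\Big(\beta+\frac{\sqrt{r_1}}R+\frac Ra\Big).$$

We fix $B$ first, large enough for Part 3 below, and set $r_0=1+(3C_0+4)^2$. We then choose $\beta,r_1,R,a$, in this order, so that
$$\|E\|\le\tfrac12,\qquad\|(\nabla^2\Phi)^{-1}-S^{-1}\|\le1/B.\tag{8}$$
This gives both Hessian bounds. The bound on $\nabla\Theta$ follows from (5) and (6), since $\Theta$ vanishes for $r\ge r_1$.

*Part 2.* Set $q_0=(c_0/2B)^2$. If $r\le r_0$, then $|\nabla_u\Phi|\ge c_0-B\sqrt q\ge c_0/2$.

If $r>r_0$, then $|u|\ge3C_0+4$. Also $|\nabla_u\Psi|\le C_0+1$ and $|\Psi|\le(C_0+1)|u|$. Therefore $|\nabla_u\Theta|\le(C_0+1)(1+2\beta)\le3C_0+3$, and $|\nabla_u\Phi|\ge1$.

*Part 3.* If $q(0)\le q_0$, then $\nabla\Phi(0)=(p,0)$ with $|p|\le C_0+1$. By Part 1 and Hadamard's theorem, there is a path from $0$ to the stationary point along which $\nabla\Phi=(1-t)(p,0)$, for $0\le t\le1$.

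While $r<r_0$, we have $\chi=1$, and the first inequality in (7) gives $\|\Sigma^{-1}\|\le8/B^2$. Moreover,
$$S^{-1}(p,0)=\big(\Sigma^{-1}p,\ BJ'\Xi^\top\Sigma^{-1}p\big).$$
By (8), the speed of the path is at most $C/B$. By (6), $\sqrt r$ is $C$-Lipschitz. For large absolute $B$, the path therefore stays in $\{r<4\}$ and ends with $|u|<c_0$.

At the endpoint, $\nabla^2\varphi=0$. The matrix $\Xi$ only couples coordinates owned by different players. The two players' diagonal blocks of $S$ are thus $I$ and $-I$, and $\|E\|\le1/2$ completes the proof. ∎

From now on these parameters are fixed, and $c,C$ may depend on them.

**Lemma B.2 (Smoothness of the Hamiltonian).** The Hamiltonian of $f_0$ satisfies $\|\nabla^2\mathcal H\|\le C(1+s^2\sqrt K)$.

*Proof.* Let $P=\operatorname{diag}(I,sI)$ and $X=(\nabla_u\Phi,\ s^2\nabla_w\Phi)$. Then
$$\nabla^2\mathcal H=(\nabla^2f_0)^2+P\,\nabla^3\Theta[X]\,P.$$
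The first term is bounded by Lemma B.1. The second vanishes unless $r\le r_1$, in which case $|X_u|\le C$.

The function $\Theta$ is locally independent of any coordinate with $|\theta_{v,i}|>2s^{-2}$, so we may set those coordinates of $X$ to zero. For the others, $s^2|w_{v,i}|\le C/\sqrt d$, and direct differentiation gives $|\partial\Theta/\partial w_{v,i}|\le C/\sqrt d$. Hence $|X_{v,i}|\le C/\sqrt d$ and $|X|\le C$.

It follows that a derivative in the fixed direction $X$ preserves the bounds $O(1)$, $O(\delta_v)$, $O(\delta_v^2)$ on $m_v,\tilde m_v$ and their first two derivatives.

Let $Y=(\dot u,\dot w)$ with $|\dot u|\le1$ and $|\dot w|\le s$. The product rule gives $|\nabla^3q[X,Y,Y]|\le C\operatorname{av}\delta_v^2\le C$ and
$$|\nabla^3\Gamma[X,Y,Y]|\le C\operatorname{av}\Big[\big(1+|\langle v,X_u\rangle|\big)\big(\langle v,\dot u\rangle^2+\delta_v^2\big)\Big]\le C(1+s^2\sqrt K),$$
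where the last step uses (4). Every other factor in $\nabla^3\Theta[X,Y,Y]$ is bounded by the estimates of Lemma B.1 and Proposition A.1. ∎

### B.2 Information about the Phases

Let the phases be independent, uniform on $[0,2\pi)$, and independent of $\varphi$.

**Lemma B.3.** There are absolute $s_0,n_0,c_2>0$ such that, for $s\le s_0$, $n\ge n_0$ and every fixed $w$ with $|w|\le2/s$,
$$\mathbb P\big(q(w)>q_0\big)\le e^{-c_2d}.$$

*Proof.* We have $\mathbb Em_v=0$. A coordinate with $|\theta_{v,i}|\le s^{-2}$ has $\mathbb E\psi'_{v,i}(\theta_{v,i})^2=1/2$. By Markov's inequality, the other coordinates form a fraction at most $s^4|w|^2/a^2\le4s^2/a^2$ of the total. Hence $a^2\operatorname{av}(\mathbb E\tilde m_v)^2\le Cs^2$.

Put $Y_v=m_v^2+2(\tilde m_v-\mathbb E\tilde m_v)^2$. For small $s_0$,
$$q\le a^2\operatorname{av}Y_v+q_0/2.$$
Both $m_v$ and $\tilde m_v-\mathbb E\tilde m_v$ are averages of $n$ independent, centered, bounded variables. Hoeffding's inequality and Cauchy–Schwarz give $\mathbb Ee^{cnY_v}\le2$. The $Y_v$ are independent, so
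$$\mathbb P(q>q_0)\le2^{d/n}\exp\Big(-\frac{cdq_0}{2a^2}\Big).$$
This proves the claim for large $n_0$. ∎

### B.3 Proof of Theorem 3.3

Set $s=C_1/\sqrt\kappa$, and choose $\kappa_0$ so that $s\le\min\{s_0,1/C_1\}$. By Lemma B.1, the singular values of $\nabla^2f_0=P\nabla^2\Phi P$ lie in $[s^2/C_1,C_1]$. The endpoints of this interval have ratio $\kappa$. Also $|\nabla f_0(0)|\le C_1$.

Consider an algorithm run on $f_0$, in dimension $D=K+d\le2d$. Suppose the total noise variance satisfies
$$\sigma_0^2\ge C_2s^2T,\tag{9}$$
where $C_2\ge1$ is a large absolute constant. Let $(\hat u,\hat h)$ be the output, and put $\hat w=s\hat h$.

*Step 1: the answers carry little information.* Condition on $\varphi$ and on the algorithm's internal randomness. After subtracting the known linear part, an answer equals
$$(\nabla_u\Theta,\ s\nabla_w\Theta)+\xi.$$
The two signal blocks have norms at most $C_1$ and $sC_1$.

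A signal in $\mathbb R^m$ of norm at most $A$, observed in Gaussian noise of variance $\nu$ per coordinate, carries information at most
$$\frac m2\log\Big(1+\frac{A^2}{m\nu}\Big)\le\frac{A^2}{2\nu}.$$
Apply this to each block, conditionally on the previous answers. By the chain rule and subadditivity of entropy, the mutual information $I$ between the phases and all the answers satisfies
$$I\le\frac{TK}2\log\Big(1+\frac{2dC_1^2}{K\sigma_0^2}\Big)+\frac{Tds^2C_1^2}{\sigma_0^2}.$$

By (9), the second term is at most $c_2d/20$ for large $C_2$. The first term grows only logarithmically in $d$. Hence $I+\log2\le c_2d/10$ for some $n\ge n_0$ that is polynomial in $T$ and $\kappa$. Since $|\mathcal V|=2^{K/2+1}$ is polynomial in $T$, the dimension $D$ is polynomial in $T$ and $\kappa$.

*Step 2: the output is not aligned with the phases.* Let
$$\mathcal E=\{|\hat w|\le2/s,\ q(\hat w)>q_0\}.$$
If $\hat w$ were independent of the phases, Lemma B.3 would bound the probability of $\mathcal E$ by $e^{-c_2d}$. Apply the data-processing inequality to the joint law and the product of its marginals. This gives $c_2d\,\mathbb P(\mathcal E)\le I+\log2$, so $\mathbb P(\mathcal E)\le1/10$.

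*Step 3: the gradient is large.* Given the phases and the noise, each answer can be computed from one query to $(\varphi,\nabla\varphi)$. By Proposition A.1, $|J\hat u+\nabla\varphi(\hat u)|\ge c_0$ with probability at least $9/10$. By Lemma B.3, $q(0)\le q_0$ with probability at least $9/10$.

With probability at least $7/10$, both events hold and $\mathcal E$ fails. There are then two cases.

- If $|\hat w|>2/s$, then $|\nabla_hf_0|\ge s(|\hat w|-C_1)\ge1$.
- Otherwise $q(\hat w)\le q_0$, and Lemma B.1 gives $|\nabla_uf_0|\ge c_0/2$.

By averaging, there is a fixed choice of $\varphi$ and phases, with $q(0)\le q_0$, for which $|\nabla f_0(\hat u,\hat h)|\ge c_0/2$ with probability at least $1/2$.

*Step 4: rescaling.* Define
$$\lambda=\min\Big\{\frac G{C_1},\ \frac\sigma{s\sqrt{C_2T}}\Big\},\qquad\ell=\frac{C_1\lambda}L,\qquad f(z)=\lambda\ell\,f_0(z/\ell).$$
Then $f$ satisfies Assumption 3.1. Its oracle is equivalent to that of $f_0$ with $\sigma_0=\sigma/\lambda$, which satisfies (9). Gradients are multiplied by $\lambda$, and $\lambda^2\ge c\min\{G^2,\kappa\sigma^2/T\}$.

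The two additional properties follow from Lemma B.1(3) and Lemma B.2, since $s^2\sqrt K=O(\sqrt{\log(T+1)}/\kappa)$. ∎

## C CONVERGENCE GUARANTEES

We replace the Hamiltonian by
$$P(z)=\max_v\Big\{f(z+v)-f(z)-\frac{3L}2|v|^2\Big\}.$$
Since $\nabla f$ is $L$-Lipschitz,
$$\frac{|\nabla f|^2}{8L}\le P\le\frac{|\nabla f|^2}{4L}.\tag{10}$$

Let $\tilde g$ denote an estimate of $\nabla f$, and set $m=\lceil\log_3(2\kappa)\rceil$. One step from $z$ is
$$v_0=0,\qquad v_{j+1}=\frac{\tilde g(z+v_j)}{3L}\quad(0\le j<m),\qquad z^+=z-\frac{\tilde g(z+v_m)-\tilde g(z)}{3L}.$$

**Lemma C.1.** If $\Delta$ is the largest error among these $m+2$ estimates, then
$$P(z^+)\le\Big(1-\frac1{48\kappa^2}\Big)P(z)+\frac{3\Delta^2}L.$$

*Proof.* The maximizer solves $v=\nabla f(z+v)/(3L)$. Hence $|v|\ge|\nabla f(z)|/(4L)$, and $z\mapsto z+v$ is $3/2$-Lipschitz. The gradient $\nabla P=\nabla f(z+v)-\nabla f(z)$ is therefore $3L$-Lipschitz. By (1) and (10),
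$$|\nabla P|\ge\mu|v|,\qquad|\nabla P|^2\ge\frac{\mu^2}{4L}P.$$

The exact inner iteration contracts by $1/3$, so $|v_m-v|\le3^{-m}|v|+\Delta/(2L)$. The direction $p=\tilde g(z+v_m)-\tilde g(z)$ thus satisfies $|p-\nabla P|\le\frac12|\nabla P|+\frac52\Delta$. By smoothness,
$$P(z^+)\le P(z)-\frac{|\nabla P|^2}{6L}+\frac{|p-\nabla P|^2}{6L}\le P(z)-\frac{|\nabla P|^2}{12L}+\frac{3\Delta^2}L.$$
The lower bound on $|\nabla P|^2$ completes the proof. ∎

*Proof of Theorem 3.5.*

**Independent samples.** Average $b$ calls for each estimate, so that $\mathbb E\Delta^2\le(m+2)\sigma^2/b$. By Lemma C.1 and (10), after $t$ steps,
$$\mathbb E|\nabla f(z_t)|^2\le2G^2e^{-t/(48\kappa^2)}+Cm\kappa^2\sigma^2/b.$$
Take $b=1+\lceil Cm\kappa^2\sigma^2/\varepsilon^2\rceil$ and $t=\lceil C\kappa^2\log(2G/\varepsilon)\rceil$. This proves Part 2.

**Same sample or curvature.** Fix $\tau\in(0,1)$ and work in epochs. At the starting point $z_0$ of an epoch, average $n$ gradients to obtain $\nabla f(z_0)+e$, where $\mathbb E|e|^2\le\sigma^2/n$. Condition on $z_0$ and $e$, and put
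$$\hat f=f+\langle e,\cdot\rangle,\qquad R=|\nabla\hat f(z_0)|.$$
The function $\hat f$ has the same Hessian as $f$, and $\nabla\hat f(z_0)$ is known exactly.

One call gives an unbiased estimate of $\nabla\hat f(z)-\nabla\hat f(z_0)$ with variance at most $L^2|z-z_0|^2$. With the same-sample oracle, use $\nabla f_\gamma(z)-\nabla f_\gamma(z_0)$. With the curvature oracle, use $\nabla^2f_\gamma(z_0+U(z-z_0))(z-z_0)$, where $U$ is uniform on $[0,1]$. Average $b=\lceil Cm\kappa^4/\tau^2\rceil$ calls for each estimate, and run the iteration on $\hat f$, with $P$ now defined from $\hat f$.

Write $\|\cdot\|_2$ for the conditional root mean square. We show by induction that $\mathbb EP(z_t)\le R^2/(4L)$. This holds at $t=0$ by (10). If it holds at $t$, then (10) and (1) give
$$\|\nabla\hat f(z_t)\|_2\le\sqrt2R,\qquad\|z_t-z_0\|_2\le3R/\mu.$$
Whenever $\|v_j\|_2\le2R/L$, the estimate at $z_t+v_j$ has root mean square error at most $5\kappa R/\sqrt b\le R$. Consequently
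$$3L\|v_{j+1}\|_2\le\sqrt2R+2R+R\le6R.$$
So the bound on $v_j$ holds throughout the step, and $\mathbb E\Delta^2\le25(m+2)\kappa^2R^2/b$. For a large enough constant in $b$, Lemma C.1 gives
$$\mathbb EP(z_{t+1})\le\Big(1-\frac1{48\kappa^2}\Big)\mathbb EP(z_t)+\frac1{48\kappa^2}\cdot\frac{\tau^2R^2}{16L}.$$
This closes the induction. It also shows that $\|\nabla\hat f(z_t)\|_2\le\tau R$ after $\lceil C\kappa^2\log(2/\tau)\rceil$ steps.

Remove the conditioning. An epoch costs at most $n+C_\tau\kappa^6m^2$ calls, and its output satisfies
$$\|\nabla f(z_{\rm out})\|_2\le\tau\|\nabla f(z_0)\|_2+(1+\tau)\frac\sigma{\sqrt n}.$$

Use the targets $\varepsilon_j=\varepsilon\tau^{-j/2}$, with $j$ decreasing to $0$ from the first index at which $\varepsilon_j\ge G$. Passing from $\varepsilon_{j+1}$ to $\varepsilon_j$ requires only
$$n_j=1+\left\lfloor\frac{(1+\tau)^2\sigma^2}{(1-\sqrt\tau)^2\varepsilon_j^2}\right\rfloor$$
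initial gradients. There are $O_\tau(\log(2G/\varepsilon))$ epochs, so the total number of calls is at most
$$\frac{(1+\tau)^2}{(1-\sqrt\tau)^2(1-\tau)}\cdot\frac{\sigma^2}{\varepsilon^2}+C_\tau\kappa^6\mathcal L.$$
Choosing $\tau$ small in terms of $\delta$ proves Part 1. ∎
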